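\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\begin{document}
\title{The loss floor of distributed entanglement generation in linear networks of parametric amplifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much EPR entanglement can be distributed by linear networks of nondegenerate optical parametric amplifiers (NOPAs) under both transmission and amplification losses. Stations are joined by an arbitrary finite graph of two-way pure-loss fibres. At the stations that may hold NOPAs, the ratio of amplification loss rate to pump amplitude is bounded below, and all noise inputs are in the vacuum state. We prove an explicit lower bound on the two-mode squeezing spectrum that holds at every frequency, for any number of NOPAs and any linear coherent or homodyne feedback. If the mirror damping rates are free and local passive optics is lossless, the bound is the exact infimum at zero frequency. For positive loss ratios, two NOPAs without feedback attain it. When the amplifiers are confined to the two ends of a lossy line and have the same loss ratio, the dual-NOPA coherent feedback scheme of Shi and Nurdin can be tuned to attain the bound. With amplification losses, this requires unequal mirrors, which we determine. Without them, no network attains the bound unless it uses coherent feedback.
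\end{abstract}

\section{Introduction}
\label{sec:intro}
Einstein-Podolsky-Rosen (EPR) entanglement between two travelling optical fields is a basic resource for continuous-variable quantum communication \cite{Weedbrook}. Its standard source is the nondegenerate optical parametric amplifier (NOPA) \cite{Ou}. When the fields must reach two distant parties, Alice and Bob, photons are lost both in the fibres and inside the amplifier cavities.

Shi and Nurdin \cite{SNqip} proposed giving each party a NOPA and joining the two in a coherent feedback loop. They went on to optimize a lossless interconnection numerically \cite{SNacc} and to analyse chains of NOPAs \cite{SNchain,SNformulae}. In \cite{SNlocal} they included both kinds of loss, taking the amplification loss rate $\kappa=K\epsilon$ proportional to the pump amplitude $\epsilon$. For a range of pump values, they showed that their loop is locally optimal with respect to a $2\times2$ scattering matrix placed midway between the parties. Other fixed architectures are studied in \cite{NY}, with measurement feedback, and in \cite{Brif}.

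In this paper, we keep the components and the loss model of \cite{SNlocal} and leave the architecture free. What is the best entanglement that \emph{any} network of these components can deliver? We call the answer the \emph{loss floor}. Let $V$ be the two-mode squeezing spectrum, which equals $4$ for vacuum. For the geometry of \cite{SNlocal}, with amplitude transmission $\eta$ from Alice to Bob, the floor is
\begin{equation}
V_*=4\,\frac{1-\eta^2+2K\eta}{1+\eta^2+2K\eta}. \label{eq:headline}
\end{equation}
More generally, for vacuum noise and two-way pure-loss fibres, we prove the following.
\begin{itemize}
\item On any fibre graph, with a separate ratio $K_v$ at each station that may hold NOPAs, $V$ has an explicit lower bound. So does the symplectic eigenvalue that determines the logarithmic negativity (Theorem~\ref{th:floor}). Both bounds also hold for finite adaptive protocols with homodyne postselection (Theorem~\ref{th:adaptive}).
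\item With free mirror damping rates and lossless local optics, the bounds are exact at zero frequency, or equivalently in the infinite bandwidth limit. If all $K_v>0$, two NOPAs without feedback attain the floor of $V$ (Theorem~\ref{th:attain}).
\item For $K>0$ and $\eta<1$, the symmetric dual-NOPA loop attains (\ref{eq:headline}) for exactly one choice of mirrors at each pump level. The two damping rates of each NOPA must differ by a factor greater than four, so the equal mirrors of \cite{SNlocal} are never optimal (Theorem~\ref{th:dual}). For $K=0$ and $\eta<1$, equal mirrors attain (\ref{eq:headline}) at one pump value, and no network without coherent feedback attains it (Theorem~\ref{th:loop}).
\end{itemize}

The closest bounds that we know treat the two losses separately. Schuch, Wolf and Cirac \cite{SWC} found the best squeezing and entanglement obtainable from repeated uses of a noisy Gaussian operation, with passive operations allowed freely on all modes. Harwood and Serafini \cite{HS} optimized passive coherent feedback for the squeezing of one cavity mode. For two laboratories with ideal squeezers running a finite circuit, the value $(1-\eta^2)/(1+\eta^2)$ follows from the Gaussian no-distillation theorem \cite{GC} and teleportation simulation of the fibre \cite{NFC}. We do not claim that special case. Namiki et al.\ \cite{Namiki} and, recently, Ahmed and Smith \cite{AS} showed that Gaussian intermediate stations cannot raise the capacity of a lossy line. These results do not give the optimum when noisy amplifiers are spread over a lossy network.

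Our method draws on two earlier ideas. We propagate an output backwards and sum a conservation law over the components, as in the adjoint network form of Tellegen's theorem \cite{DR}. The resulting limit is in the spirit of the noise measure of Haus and Adler \cite{HA}. We also rescale the uncertainty relation from station to station, as in the theory of Gaussian extendibility \cite{Lami,AS}. The additional ingredient is to give annihilation and creation operators \emph{independent} weights, which captures the amplification loss exactly.

Section~\ref{sec:prelim} reviews the entanglement criteria and the NOPA, and Section~\ref{sec:model} defines the networks. Section~\ref{sec:opt} determines the floor. Section~\ref{sec:dual} applies it to the dual-NOPA scheme, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}
We write $\imath=\sqrt{-1}$. The symbol $\cdot^T$ is the transpose, $\cdot^\#$ is the entrywise conjugate of a matrix, and $\cdot^*$ is the conjugate of a number or the adjoint of an operator. The Euclidean norm is $|\cdot|$.

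\subsection{Linear quantum systems}
We use the doubled-up description of linear quantum systems \cite{GJN}. For a field $\xi$, let $\Xi^+$ and $\Xi^-$ be the Fourier transforms of $\xi(t)$ and $\xi(t)^*$ at a frequency $\omega$. The quadratures $\xi^q=\xi+\xi^*$ and $\xi^p=(\xi-\xi^*)/\imath$ then have transforms $\Xi^++\Xi^-$ and $(\Xi^+-\Xi^-)/\imath$.

In a system driven by independent vacuum fields $\xi_k$, every linear combination $O$ of transformed fields can be expanded in the inputs. We write
\[
O=\sum_k(f_k^+\Xi_k^++f_k^-\Xi_k^-),\qquad \|O\|^2=\sum_k\left(|f_k^+|^2+|f_k^-|^2\right).
\]

\subsection{EPR entanglement}
Let $\xi_{out,1}$ be Alice's output and $\xi_{out,2}$ be Bob's. As in \cite{SNlocal}, $V=V_++V_-$, where $V_+$ and $V_-$ are the squared norms of the transfer vectors from the input quadratures to $\xi^q_{out,1}+\xi^q_{out,2}$ and $\xi^p_{out,1}-\xi^p_{out,2}$. By the parallelogram law,
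\begin{equation}
V(\imath\omega)=\|\Xi^+_{out,1}+\Xi^-_{out,2}\|^2+\|\Xi^-_{out,1}+\Xi^+_{out,2}\|^2. \label{eq:V}
\end{equation}
The fields are EPR entangled at $\omega$ if $V(\imath\omega)<4$.

We also use a criterion that is invariant under local Gaussian unitaries. For an operator $X$, put $\Delta X=X-\langle X\rangle$ and $\mathcal N(X)=\langle\Delta X\Delta X^*+\Delta X^*\Delta X\rangle$. Suppose that Alice and Bob each hold finitely many modes, such as wave packets $\int\varphi(t)\xi_{out}(t)dt$. Let $\tilde\nu$ be the smallest symplectic eigenvalue of their partially transposed covariance matrix, normalized to $1$ for vacuum. By Williamson's theorem, $\tilde\nu$ is the largest $\nu$ such that
\begin{equation}
\mathcal N(X_A+X_B)\ge\nu\left([X_A,X_A^*]-[X_B,X_B^*]\right) \label{eq:nu}
\end{equation}
for all complex linear combinations $X_A$ of Alice's quadratures and $X_B$ of Bob's. A two-mode Gaussian state has logarithmic negativity $\max(0,-\ln\tilde\nu)$ \cite{Weedbrook}.

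\subsection{The nondegenerate optical parametric amplifier}
A NOPA has modes $a$ and $b$, pump amplitude $\epsilon>0$ and loss rate $\kappa\ge0$. We allow unequal mirror damping rates $\gamma_a,\gamma_b>0$ and real detunings $\delta_a,\delta_b$. The dynamics are
\begin{align}
\dot a&=-\Big(\frac{\gamma_a+\kappa}{2}+\imath\delta_a\Big)a+\frac\epsilon2b^*-\sqrt{\gamma_a}\,\xi_{in,a}-\sqrt\kappa\,\xi_{loss,a},\nonumber\\
\xi_{out,a}&=\sqrt{\gamma_a}\,a+\xi_{in,a}, \label{eq:nopa}
\end{align}
together with the same equations with $a$ and $b$ exchanged.

These equations split into an $(a,b^*)$ block and an $(a^*,b)$ block. For the first block, put $Y_{in}=(\Xi^+_{in,a},\Xi^-_{in,b})^T$, and define $Y_{out}$ and $Y_{loss}$ likewise. Let $\Gamma=\operatorname{diag}(\gamma_a,\gamma_b)$ and
\[
R=\begin{bmatrix}\frac{\gamma_a+\kappa}{2}+\imath(\omega+\delta_a)&-\frac\epsilon2\\[2pt]-\frac\epsilon2&\frac{\gamma_b+\kappa}{2}+\imath(\omega-\delta_b)\end{bmatrix}.
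\]
The matrix $R$ is symmetric. When it is invertible, every $f\in\mathbb C^2$ satisfies
\begin{equation}
f^TY_{out}=g^TY_{in}-\sqrt\kappa\,\lambda^TY_{loss},\qquad R\lambda=\Gamma^{1/2}f,\quad g=f-\Gamma^{1/2}\lambda. \label{eq:back}
\end{equation}
The second block obeys the same equations, with the superscripts $\pm$ exchanged and the signs of the detunings reversed.

Row $j$ of $R\lambda=\Gamma^{1/2}f$, multiplied by $\lambda_j^*$, gives
\[
|g_j|^2-|f_j|^2=\epsilon\operatorname{Re}(\lambda_1^*\lambda_2)-\kappa|\lambda_j|^2,\qquad j=1,2.
\]
Hence, for all real $r_1$ and $r_2$,
\begin{equation}
\sum_{j=1}^2(1-r_j)\left(|g_j|^2-|f_j|^2\right)+\kappa|\lambda|^2=Q(\lambda), \label{eq:balance}
\end{equation}
where
\[
Q(\lambda)=\kappa\left(r_1|\lambda_1|^2+r_2|\lambda_2|^2\right)+\epsilon(2-r_1-r_2)\operatorname{Re}(\lambda_1^*\lambda_2).
\]

The infinite bandwidth limit multiplies all the rates by a common factor tending to infinity. The transfer matrix then tends to its value at $\omega=0$, so the results below for $\omega=0$ also describe that limit.

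\section{The system model}
\label{sec:model}
The \emph{stations} are the vertices of a finite connected undirected graph. Two of them are Alice ($A$) and Bob ($B$). Each edge $uv$ is a fibre of power transmissivity $\tau_{uv}\in(0,1]$, which may carry any number of fields in either direction. A nonempty set of stations is \emph{active}, and each active station $v$ has a \emph{loss ratio} $K_v\ge0$.

\begin{definition}
\label{def:network}
A network is any finite interconnection of the following components.
\begin{enumerate}
\item A passive element at one station, with a unitary scattering matrix $S(\imath\omega)$. Examples are beamsplitters, phase shifters, delays and empty cavities.
\item A link from $u$ to $v$ along an edge, which maps $\xi$ to $\sqrt{\tau_{uv}}\,\xi+\sqrt{1-\tau_{uv}}\,\xi_{loss}$.
\item A NOPA at an active station $v$, with $\kappa\ge K_v\epsilon$.
\item A measurement controller. It detects the quadratures $\xi_j^q$ of some fields, filters the results by a linear time-invariant system, and displaces other fields by the filtered signals. Its detectors and modulators may be at any stations.
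\end{enumerate}
An output may feed at most one input, which must be at the same station. The loss inputs and all unconnected inputs are independent vacuum fields. The unconnected outputs are the outputs of the network.
\end{definition}

Lossy local optics and inefficient detectors are covered by adding beamsplitters. Every field other than a loss input is located at a station.

Collect the transforms $\Xi^\pm$ of all the fields in a vector $w$. The network equations read $w=Mw+w_0$, where $M$ consists of the component transfer matrices and $w_0$ contains the vacuum inputs. The network is \emph{well posed} at $\omega$ if every NOPA block has $R$ invertible, $M$ is defined, and $I-M$ is invertible. A stable network of stable components is well posed at every frequency.

We say that a network has \emph{no coherent feedback} if it has no closed optical path. Here each detector and each modulator counts as a separate element, so loops through classical signals are still allowed.

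Let $T^A_v$ be the largest product of transmissivities along a path from $v$ to $A$, with $T_A^A=1$. Define $T^B_v$ in the same way. For active $v$ and $0\le\theta\le1$, put
\begin{equation}
\Phi_v(\theta)=\frac{\theta}{T^A_v}+\frac{1-\theta}{T^B_v}+2K_v\sqrt{\frac{\theta(1-\theta)}{T^A_vT^B_v}},\qquad \Phi(\theta)=\min_{v\ \mathrm{active}}\Phi_v(\theta). \label{eq:Phi}
\end{equation}
The function $\Phi$ is continuous, concave and at least $1$. Define
\begin{equation}
\Phi_*=\max_{0\le\theta\le1}\Phi(\theta),\qquad V_*=4\Big(1-\frac1{\Phi_*}\Big),\qquad \nu_*=1-\frac{1}{\Phi(1/2)}. \label{eq:floor}
\end{equation}

\section{Optimization over all networks}
\label{sec:opt}
In this section, we show that $V_*$ and $\nu_*$ are the optimal values of $V$ and $\tilde\nu$.

\subsection{The lower bound}
\begin{definition}
Weights $r_v^+,r_v^-\ge0$, given at every station, are admissible if
\begin{align}
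r_v^\pm&\ge\tau_{uv}\,r_u^\pm&&\text{for every edge, in both directions},\label{eq:W1}\\
r_v^++r_v^-&\le2&&\text{at every station},\label{eq:W2}\\
r_v^++r_v^-+2K_v\sqrt{r_v^+r_v^-}&\ge2&&\text{at every active station}.\label{eq:W3}
\end{align}
For $c=(c^+,c^-)\in\mathbb C^2$, we put $E_v(c)=(1-r_v^+)|c^+|^2+(1-r_v^-)|c^-|^2$.
\end{definition}

The three conditions will control the links, the detectors and the NOPAs, respectively. In particular, take a NOPA at $v$, and let $(r_1,r_2)$ be $(r_v^+,r_v^-)$ or $(r_v^-,r_v^+)$. Then (\ref{eq:W2}), (\ref{eq:W3}) and $\kappa\ge K_v\epsilon$ give
\begin{equation}
Q(\lambda)\ge\left(2\kappa\sqrt{r_1r_2}-\epsilon(2-r_1-r_2)\right)|\lambda_1||\lambda_2|\ge0. \label{eq:Qpos}
\end{equation}

\begin{lemma}
\label{lem:main}
Let a network be well posed at $\omega$, with outputs $\xi_j$ at stations $v_j$. For all admissible weights and all $O=\sum_j(c_j^+\Xi_j^++c_j^-\Xi_j^-)$,
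\[
\|O\|^2\ge\sum_jE_{v_j}(c_j).
\]
If equality holds and all weights are positive, then $O$ depends only on the loss inputs.
\end{lemma}
\begin{proof}
Write $O=c^Tw$, and let $F$ solve $F=c+M^TF$. This assigns a pair $F_e=(F_e^+,F_e^-)$ to every field $e$, with three properties:
\begin{itemize}
\item On the network outputs, $F$ equals $c$.
\item On the inputs of a component, $F$ is the transposed transfer matrix applied to the values of $F$ on its outputs.
\item $O=F^Tw_0$, so $\|O\|^2$ is the sum of $|F_e|^2$ over all vacuum inputs, including the loss inputs.
\end{itemize}
Give a field $e$ at station $v$ the value $E_v(F_e)$, and give a loss input the value $|F_e|^2$. The \emph{excess} of a component is the total value of its inputs minus that of its outputs. We check that every excess is nonnegative.

A passive element acts on $\Xi^+$ by $S(\imath\omega)$ and on $\Xi^-$ by $S(-\imath\omega)^\#$. Both are unitary, so its excess is zero.

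A link from $u$ to $v$ with output coefficients $f^\pm$ has excess
\[
\sum_\pm\left(\tau_{uv}(1-r_u^\pm)+(1-\tau_{uv})-(1-r_v^\pm)\right)|f^\pm|^2=\sum_\pm(r_v^\pm-\tau_{uv}r_u^\pm)|f^\pm|^2,
\]
which is nonnegative by (\ref{eq:W1}).

Each block of a NOPA contributes $Q(\lambda)\ge0$, by (\ref{eq:balance}) and (\ref{eq:Qpos}).

In a measurement controller, a modulated field has the same coefficients before and after its modulator. A detected field enters only through $\Xi^++\Xi^-$, so its two coefficients are equal, say to $k$. It contributes $(2-r_v^+-r_v^-)|k|^2$, which is nonnegative by (\ref{eq:W2}).

When the excesses are summed, the internal fields cancel. This leaves
\begin{equation}
\|O\|^2-\sum_jE_{v_j}(c_j)=\sum\text{excesses}+\sum_e\left(r^+_{v(e)}|F_e^+|^2+r^-_{v(e)}|F_e^-|^2\right), \label{eq:gap}
\end{equation}
where $e$ runs over the vacuum inputs that are located at a station $v(e)$. Both claims follow.
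\end{proof}

It remains to choose the weights.

\begin{lemma}
\label{lem:weights}
For each $\theta\in[0,1]$, there are admissible weights with $r_A^+\le2\theta/\Phi(\theta)$ and $r_B^-\le2(1-\theta)/\Phi(\theta)$. For $\theta=1/2$, both can be taken to be equalities.
\end{lemma}
\begin{proof}
Put
\[
s_v^+=\frac{2\theta}{\Phi(\theta)T_v^A},\qquad s_v^-=\frac{2(1-\theta)}{\Phi(\theta)T_v^B}.
\]
These numbers satisfy (\ref{eq:W1}), since $T_u^A\ge\tau_{uv}T_v^A$ and likewise for $B$. They satisfy (\ref{eq:W3}), whose left side equals $2\Phi_v(\theta)/\Phi(\theta)$. To obtain (\ref{eq:W2}), we truncate them:
\[
h_v^\pm=\min(1,s_v^\pm),\qquad r_v^\pm=\min(s_v^\pm,\,2-h_v^\mp).
\]
If $s_v^++s_v^-\le2$, then $r_v^\pm=s_v^\pm$. Otherwise, $(r_v^+,r_v^-)$ equals $(s_v^+,2-s_v^+)$ when $s_v^+<1$, equals $(2-s_v^-,s_v^-)$ when $s_v^-<1$, and equals $(1,1)$ in the remaining case. Thus (\ref{eq:W2}) and (\ref{eq:W3}) hold.

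Condition (\ref{eq:W1}) is preserved by pointwise minima, so it holds for $h=h^\pm$. It therefore suffices to check it for $2-h$. With $\tau=\tau_{uv}$, the inequality $h_u\ge\tau h_v$ gives
\[
(2-h_v)-\tau(2-h_u)\ge(1-\tau)\left(2-(1+\tau)h_v\right)\ge0.
\]
Finally, $r^\pm\le s^\pm$, with equality wherever $s^\pm\le1$. For $\theta=1/2$, we have $s_A^+=s_B^-=1/\Phi(1/2)\le1$.
\end{proof}

\begin{theorem}
\label{th:floor}
Every network in Definition~\ref{def:network} satisfies $V(\imath\omega)\ge V_*$ at each frequency where it is well posed. In the steady state of a network that is well posed at almost every frequency, any finite sets of output wave-packet modes at $A$ and $B$ with finite variances satisfy $\tilde\nu\ge\nu_*$.
\end{theorem}
\begin{proof}
Take the weights of Lemma~\ref{lem:weights} at a maximizer of $\Phi$. By Lemma~\ref{lem:main}, the first term of (\ref{eq:V}) is at least $2-r_A^+-r_B^-\ge2-2/\Phi_*$. Exchanging $r^+$ and $r^-$ preserves admissibility and gives the same bound for the second term. Hence $V\ge V_*$.

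Now take $\theta=1/2$. Then $1-r_A^+=1-r_B^-=\nu_*$. By (\ref{eq:W2}), both $1-r_A^-$ and $1-r_B^+$ are at least $-\nu_*$. Therefore
\begin{equation}
E_A(c)\ge\nu_*(|c^+|^2-|c^-|^2),\qquad E_B(c)\ge-\nu_*(|c^+|^2-|c^-|^2). \label{eq:EAB}
\end{equation}
A combination of wave-packet quadratures has the form $X_A+X_B=\int O(\omega)d\omega$, with $O(\omega)$ as in Lemma~\ref{lem:main}, and $\mathcal N(X_A+X_B)=\int\|O(\omega)\|^2d\omega$. The commutator $[X_A,X_A^*]$ is the integral of $|c_j^+|^2-|c_j^-|^2$ summed over Alice's outputs, and similarly for Bob. Integrating Lemma~\ref{lem:main} and using (\ref{eq:EAB}) gives (\ref{eq:nu}) with $\nu=\nu_*$.
\end{proof}

\subsection{Networks that attain the bound}
Equation (\ref{eq:gap}) suggests tuning a NOPA so that the vacuum entering through its mirrors drops out of the squeezed combination. Fix an active station $v$ with $K=K_v>0$ and a number $t>0$. Take zero detunings and
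\[
\kappa=K\epsilon,\qquad\gamma_a=\kappa+\epsilon/t,\qquad\gamma_b=\kappa+\epsilon t.
\]
This NOPA is stable, since $(\gamma_a+\kappa)(\gamma_b+\kappa)>\epsilon^2$. At $\omega=0$, the vector $\lambda=\epsilon^{-1/2}(\sqrt t,-1/\sqrt t)^T$ satisfies $R\lambda=\Gamma\lambda$. So (\ref{eq:back}) holds in both blocks with
\[
f=\Gamma^{1/2}\lambda=\left(\sqrt{1+Kt},\,-\sqrt{1+K/t}\right)^T,\qquad g=0,\qquad\kappa|\lambda|^2=Kt+K/t.
\]
Send $\xi_{out,a}$ to Alice and $-\xi_{out,b}$ to Bob along the best paths. Call the received fields $\zeta_A$ and $\zeta_B$, with transforms $Z_A^\pm$ and $Z_B^\pm$. We refer to this arrangement as the \emph{source} $(v,t)$. Put
\[
m=\frac{1+Kt}{T_v^A},\qquad n=\frac{1+K/t}{T_v^B}.
\]
Adding the transmission noise, we obtain at $\omega=0$
\begin{equation}
\|\sqrt m\,Z_A^\pm+\sqrt n\,Z_B^\mp\|^2=Kt+\frac Kt+m(1-T_v^A)+n(1-T_v^B)=m+n-2. \label{eq:source}
\end{equation}

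\begin{theorem}
\label{th:attain}
Suppose that $K_v>0$ at every active station. Then a stable network with at most two NOPAs, no feedback and no measurement has $V(0)=V_*$. A network of this kind with one NOPA has $\tilde\nu\to\nu_*$ for a pair of wave packets whose bandwidth tends to zero. If some $K_v$ vanish, $V_*$ and $\nu_*$ are still the infima over such networks.
\end{theorem}
\begin{proof}
For $0<\theta<1$, the arithmetic-geometric mean inequality shows that $\Phi_v(\theta)$ is the minimum over $t>0$ of $\theta m+(1-\theta)n$. The line belonging to the minimizing $t$ is tangent to $\Phi_v$. For that $t$,
\begin{equation}
\theta m+(1-\theta)n=\Phi_v(\theta),\qquad m-n=\Phi_v'(\theta). \label{eq:tangent}
\end{equation}

Every $\Phi_v$ has slope $+\infty$ at $0$ and $-\infty$ at $1$, so a maximizer $\theta_*$ of $\Phi$ lies in $(0,1)$. The stations with $\Phi_v(\theta_*)=\Phi_*$ cannot all have positive slope at $\theta_*$, nor all negative slope. Hence there are two of them, $v_1$ and $v_2$, possibly equal, and numbers $\mu_1,\mu_2\ge0$ with $\mu_1+\mu_2=1$ and $\sum_j\mu_j\Phi'_{v_j}(\theta_*)=0$. By (\ref{eq:tangent}), the corresponding sources satisfy
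\[
\sum_j\mu_jm_j=\sum_j\mu_jn_j=\Phi_*.
\]
Alice and Bob can therefore use one beamsplitter each to form
\[
\xi_{out,1}=\sum_j\sqrt{\frac{\mu_jm_j}{\Phi_*}}\,\zeta_{A,j},\qquad\xi_{out,2}=\sum_j\sqrt{\frac{\mu_jn_j}{\Phi_*}}\,\zeta_{B,j}.
\]
The two sources are independent. By (\ref{eq:source}), each term of (\ref{eq:V}) equals $\sum_j\mu_j(m_j+n_j-2)/\Phi_*=2-2/\Phi_*$. Thus $V(0)=V_*$.

For $\tilde\nu$, use (\ref{eq:tangent}) at $\theta=1/2$ to choose one source with $m+n=2\Phi(1/2)$. Let $X_A=\sqrt m\int\varphi\zeta_A\,dt$ and $X_B=\sqrt n\int\varphi\zeta_B^*\,dt$, where $\varphi$ is real and normalized. The difference of commutators in (\ref{eq:nu}) is $m+n$. As the spectrum of $\varphi$ concentrates at zero, $\mathcal N(X_A+X_B)\to m+n-2$. Hence $\limsup\tilde\nu\le\nu_*$, and Theorem~\ref{th:floor} gives the limit.

If some $K_v$ vanish, apply these constructions with the ratios $K_v+\delta$, which are permitted, and let $\delta\downarrow0$. The functions in (\ref{eq:Phi}) converge uniformly.
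\end{proof}

The required mirrors can also be synthesized from the equal-mirror NOPAs of \cite{SNlocal}, by the local loop of Gough and Wildfeuer \cite{GW}. At a port of damping rate $\gamma$, connect a beamsplitter without delay so that
\[
\xi_{in}=\rho\,\xi_{out}+\sqrt{1-\rho^2}\,\xi'_{in},\qquad\xi'_{out}=\sqrt{1-\rho^2}\,\xi_{out}-\rho\,\xi'_{in},\qquad-1<\rho<1.
\]
Eliminating $\xi_{in}$ and $\xi_{out}$ returns (\ref{eq:nopa}) for the primed fields, with $\gamma$ replaced by $\gamma(1+\rho)/(1-\rho)$. The floor is therefore unchanged if the physical mirrors and a pump level below threshold are prescribed, with $\kappa=K_v\epsilon>0$. A weak pump only narrows the bandwidth of this construction.

\subsection{Adaptive protocols}
The floor also applies to pulsed schemes. A \emph{protocol} starts with no modes and performs a bounded number of the following steps:
\begin{itemize}
\item add a vacuum mode at a station, or discard a mode;
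\item apply a passive unitary or a displacement at one station;
\item send a mode through a fibre;
\item at an active station $v$, let two modes evolve for a finite time under (\ref{eq:nopa}), with $\gamma_a=\gamma_b=0$ and $\kappa\ge K_v\epsilon$;
\item measure a mode by homodyne detection, which removes it.
\end{itemize}
Each step may depend measurably on all earlier outcomes, and the run may be postselected on any event of positive probability. For final modes $a_1$ at $A$ and $a_2$ at $B$, the EPR variance is
\[
V=\operatorname{Var}(a_1^q+a_2^q)+\operatorname{Var}(a_1^p-a_2^p)=2\mathcal N(a_1+a_2^*).
\]

\begin{theorem}
\label{th:adaptive}
The output of every protocol, if it has finite variances, satisfies $V\ge V_*$ and $\tilde\nu\ge\nu_*$.
\end{theorem}
\begin{proof}
Fix admissible weights. Conditional on the outcomes so far, the state is Gaussian. We show by induction that its modes $a_j$, at stations $v_j$, satisfy
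\begin{equation}
\mathcal N\Big(\sum_j(c_j^+a_j+c_j^-a_j^*)\Big)\ge\sum_jE_{v_j}(c_j)\quad\text{for all }c. \label{eq:inv}
\end{equation}
A new vacuum mode adds $|c|^2\ge E_v(c)$ to the left side. Discarding, passive unitaries and displacements clearly preserve (\ref{eq:inv}). A fibre preserves it by the link calculation in Lemma~\ref{lem:main}.

Consider amplification for a time $T$. In the block $z=(a,b^*)^T$, put $\lambda(s)=e^{-sR}f$, with $\omega=\gamma_a=\gamma_b=0$ in $R$. Then $f^Tz(T)$ equals $\lambda(T)^Tz(0)$ plus independent noise, which adds $\kappa\int_0^T|\lambda|^2ds$ to $\mathcal N$. Since $\frac{d}{ds}|\lambda_j|^2=\epsilon\operatorname{Re}(\lambda_1^*\lambda_2)-\kappa|\lambda_j|^2$, we have
\[
\frac{d}{ds}\sum_{j=1}^2(1-r_j)|\lambda_j|^2+\kappa|\lambda|^2=Q(\lambda)\ge0.
\]
The other block is treated in the same way, and the two noise contributions add. Integrating over $[0,T]$ shows that (\ref{eq:inv}) is preserved.

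Suppose that $a^q$ is measured at $v$, and let $X$ be linear in the other modes. For a Gaussian state, the conditional value of $\mathcal N(X)$ is $\min_{k\in\mathbb C}\mathcal N(X-ka^q)$. This is the Schur complement formula for homodyne detection \cite{Weedbrook}. The term $-ka^q$ adds $(2-r_v^+-r_v^-)|k|^2\ge0$ to the right side of (\ref{eq:inv}), so the inequality again survives.

Finally, $\mathcal N$ is concave in the state, so (\ref{eq:inv}) holds for the mixture of the accepted runs. Lemma~\ref{lem:weights} and (\ref{eq:EAB}) now give the two bounds.
\end{proof}

\section{The dual-NOPA coherent feedback network}
\label{sec:dual}
In \cite{SNlocal}, the graph is a path $A$--$C$--$B$. The midpoint $C$ is not active, and $K_A=K_B=K$. Each half of the line has amplitude transmission $\alpha=10^{-0.005d}$, where $d$ is the total length in kilometres. Put
\[
\eta=\alpha^2\in(0,1),\qquad D=1+\eta^2+2K\eta.
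\]
Then $T_A^B=T_B^A=\eta^2$. The concave function $\Phi$ is symmetric about $1/2$, so $\Phi_*=\Phi(1/2)=D/(2\eta^2)$. This proves (\ref{eq:headline}) and shows that $\nu_*=V_*/4$. The weights of Lemma~\ref{lem:weights} are
\begin{equation}
r_A^+=r_B^-=\frac{2\eta^2}{D},\qquad r_C^\pm=\frac{2\eta}{D},\qquad r_A^-=r_B^+=\frac2D. \label{eq:lineweights}
\end{equation}

For comparison, suppose that stations of ratio $K$ may be placed anywhere on the line. Then $T_v^AT_v^B=\eta^2$, so $\Phi_v(1/2)\ge(1+K)/\eta$ and
\begin{equation}
V\ge4\Big(1-\frac{\eta}{1+K}\Big). \label{eq:mid}
\end{equation}
This bounds the lossy $N$-NOPA chains of \cite{SNchain} for every $N$. By (\ref{eq:source}), the single source $(C,1)$ attains it when $K>0$.

We return to the passive midpoint. The \emph{dual-NOPA network} has identical NOPAs at $A$ and $B$, with zero detunings and $\kappa=K\epsilon$. We label the modes so that the $a$ output of each NOPA is sent to the $b$ input of the other. The $a$ inputs are vacuum, and the $b$ outputs are the outputs of the network. The scheme of \cite{SNqip,SNlocal} is the case $\gamma_a=\gamma_b$.

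Propagate either combination in (\ref{eq:V}) backwards at $\omega=0$. It involves one block of each NOPA. By symmetry and well-posedness, both blocks carry the same real vectors $f,g,\lambda$, with $f=(\eta g_2,1)^T$. Hence
\begin{equation}
V(0)=4\left(g_1^2+(1-\eta^2)g_2^2+\kappa|\lambda|^2\right). \label{eq:Vdual}
\end{equation}
Apply (\ref{eq:balance}) with $r_1=2/D$ and $r_2=2\eta^2/D$. Then $Q(\lambda)=2\kappa(\lambda_1+\eta\lambda_2)^2/D$, and we obtain the exact distance to the floor:
\begin{equation}
V(0)=V_*+\frac8D\left(g_1^2+\kappa(\lambda_1+\eta\lambda_2)^2\right). \label{eq:dualgap}
\end{equation}

\begin{theorem}
\label{th:dual}
Let $0<\eta<1$, and let the dual-NOPA network be well posed at $\omega=0$.
\begin{enumerate}
\item If $K>0$, then $V(0)=V_*$ if and only if
\begin{equation}
\gamma_a=\frac\epsilon\eta(1+K\eta),\qquad\gamma_b=\frac\epsilon\eta\left(\sqrt{1+K\eta}+\sqrt D\right)^2. \label{eq:mirrors}
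\end{equation}
In particular, attaining the floor requires $\gamma_b>4\gamma_a$.
\item If $K=0$, then $V(0)=V_*$ if and only if $x=\epsilon/\sqrt{\gamma_a\gamma_b}$ equals $x_*=\eta/(1+\sqrt{1+\eta^2})$.
\end{enumerate}
In both cases, these parameters give a network that is stable for all transmission delays.
\end{theorem}
\begin{proof}
The condition $g_1=0$ means $f_1=\sqrt{\gamma_a}\lambda_1$. By (\ref{eq:back}) and $f=(\eta g_2,1)^T$, it holds exactly when some $\lambda$ solves
\begin{align}
(\gamma_a-\kappa)\lambda_1+\epsilon\lambda_2&=0,\label{eq:e1}\\
(\gamma_b+\kappa)\lambda_2-\epsilon\lambda_1&=2\sqrt{\gamma_b},\label{eq:e2}\\
\sqrt{\gamma_a}\lambda_1&=\eta(1-\sqrt{\gamma_b}\lambda_2).\label{eq:e3}
\end{align}
By well-posedness, such a solution is the vector $\lambda$ in (\ref{eq:dualgap}).

If $K>0$, equality also requires $\lambda_1=-\eta\lambda_2$, and then $\lambda_2\ne0$ by (\ref{eq:e2}). Equation (\ref{eq:e1}) becomes $\gamma_a=\kappa+\epsilon/\eta$, and (\ref{eq:e3}) becomes $\lambda_2(\sqrt{\gamma_b}-\sqrt{\gamma_a})=1$. Given these, (\ref{eq:e2}) is equivalent to
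\[
(\sqrt{\gamma_b}-\sqrt{\gamma_a})^2=\gamma_a+\kappa+\epsilon\eta=\epsilon D/\eta.
\]
Since $\epsilon D/\eta>\gamma_a$, only the root with $\gamma_b>\gamma_a$ is possible. This is (\ref{eq:mirrors}), and each step is reversible. The inequality $D>1+K\eta$ gives $\gamma_b>4\gamma_a$.

If $K=0$, equations (\ref{eq:e1}) and (\ref{eq:e2}) give $\sqrt{\gamma_a}\lambda_1=-2x/(1+x^2)$ and $\sqrt{\gamma_b}\lambda_2=2/(1+x^2)$. Equation (\ref{eq:e3}) then reads $2x=\eta(1-x^2)$, whose positive root is $x_*$.

In both cases, $x=\epsilon/\sqrt{\gamma_a\gamma_b}\le x_*<1$, so each NOPA is stable. Its transfer function from $\xi^*_{in,b}$ to $\xi_{out,a}$ is
\[
H(s)=\frac{-2\epsilon\sqrt{\gamma_a\gamma_b}}{(2s+\gamma_a+\kappa)(2s+\gamma_b+\kappa)-\epsilon^2}.
\]
The poles are real and negative. For $\operatorname{Re}s\ge0$, it follows that $|H(s)|\le|H(0)|\le2x/(1-x^2)\le\eta$. The round-trip gain is thus at most $\eta^4<1$ in modulus, whatever the delays. The small gain theorem gives stability, and hence also well-posedness.
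\end{proof}

For lossless amplifiers, Theorem~\ref{th:attain} only approaches the floor, whereas the dual-NOPA loop reaches it with $x<\sqrt2-1$. The loop is essential for this.

\begin{theorem}
\label{th:loop}
On the path $A$--$C$--$B$ with passive midpoint, let $K=0$ and $0<\eta<1$. A network with no coherent feedback has $V(\imath\omega)>V_*$ at every frequency where it is well posed, even if it uses measurement feedback.
\end{theorem}
\begin{proof}
Suppose that $V(\imath\omega)=V_*$. Then equality holds in Lemma~\ref{lem:main} for $O=\Xi^+_{out,1}+\Xi^-_{out,2}$ and the positive weights (\ref{eq:lineweights}). By (\ref{eq:gap}), $F$ vanishes on the vacuum inputs at the stations, and $Q(\lambda)=0$ in every NOPA block.

We claim that if $F$ vanishes on the optical inputs of an element, loss inputs aside, then it vanishes on the outputs. This is immediate for passive elements, links and modulators. Detectors have no optical output.

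For a NOPA block, suppose that $g=0$, so that $f=\Gamma^{1/2}\lambda$. If $\kappa>0$, then $Q(\lambda)=0$ and $r_1+r_2=2$ force $\lambda=0$. If $\kappa=0$, then $(R-\Gamma)\lambda=0$ and $\det(R-\Gamma)=(\det R)^*\ne0$, so again $\lambda=0$. In either case $f=0$, which proves the claim.

Since there is no closed optical path, the elements can be ordered so that light passes only from earlier to later ones. By induction, $F$ vanishes on every network output. This contradicts $F^+=1$ on $\xi_{out,1}$.
\end{proof}

Table~\ref{tb:values} evaluates the formulas for the ratio $K\approx0.0491$ used in \cite{SNlocal}. The equal-mirror column is computed from (\ref{eq:Vdual}) at the pump level $x=0.4$ of \cite{SNacc}. At one kilometre, changing to the mirrors (\ref{eq:mirrors}) gains about $1$~dB, and no network with amplifiers only at the two ends can gain more.

\begin{table}[htbp]
\centering
\caption{Values of $V(0)$ and the optimal mirrors (\ref{eq:mirrors}), for $K=0.0491$ and $\eta=10^{-0.01d}$.}\label{tb:values}
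\begin{tabular}{|c|c|c|c|c|c|}
\hline
$d$ & Equal mirrors & Floor (\ref{eq:headline}) & $\gamma_a/\epsilon$ & $\gamma_b/\epsilon$ & Active midpoint (\ref{eq:mid})\\
\hline
$1$ & $0.350$ & $0.275$ & $1.07$ & $6.17$ & $0.274$\\
\hline
$5$ & $0.710$ & $0.623$ & $1.17$ & $6.43$ & $0.602$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conclusion}
We have found the loss floor of linear NOPA networks with vacuum noise and two-way pure-loss fibres. It depends only on the loss ratio of each active station and on the best transmissivities from that station to Alice and Bob. With free mirrors and lossless local optics, two NOPAs attain it at zero frequency when the loss ratios are positive, and approach it otherwise. Further amplifiers, feedback and homodyne postselection cannot lower it. In its own geometry, the dual-NOPA loop with the parameters of Theorem~\ref{th:dual} is optimal among all the networks considered.

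These results place no requirement on the bandwidth, so they are compatible with the pump savings found in \cite{SNqip,SNchain}. They do not cover non-Gaussian operations such as photon counting. We have also not determined the optimum when the photon flux in the fibres is limited, and this is a natural next question.

\end{document}
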